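# A Class of Band Matrices with no Uniform Lipschitz Bound for the Absolute Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sensitivity of the matrix absolute value, which is the core of a class of Krylov-based preconditioners for symmetric indefinite systems. For dense matrices of order $h$, its Lipschitz constant in the spectral norm grows like $\log h$. We ask whether the constant stays bounded when both the matrix and its perturbation have a fixed bandwidth, and we prove that it does not, once five diagonals are allowed. The constant has exact order $\log h$ for real symmetric matrices with seven diagonals, and for complex Hermitian matrices with five. On these two classes the modulus of continuity also has the dense order $\tau\log\log(1/\tau)$. For real symmetric pentadiagonal matrices under diagonal perturbations, and for nonsymmetric tridiagonal matrices, we prove the lower bound $c\sqrt{\log h}$. The examples are extremely ill conditioned, and they do not cover symmetric tridiagonal matrices.

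## 1 Introduction

We study how the absolute value of a band matrix reacts to a perturbation inside the band. The question arises from the preconditioners of Fasano and Roma [6] for a symmetric indefinite system $Ax=b$ (see also [1], and [14] for absolute value preconditioning in general). A Krylov subspace method supplies a matrix $R_h$ with orthonormal columns and the projection $T_h=R_h^\top AR_h$. In its simplest form, their preconditioner is the inverse of

$$M_h=(I_n-R_hR_h^\top)+R_h|T_h|R_h^\top. \tag{1.1}$$

They propose to reuse it along a sequence of slowly varying systems, so one would like to know whether $|T_h|$ varies as slowly as $T_h$.

In the Frobenius norm it does [3]. In the spectral norm it need not, as shown by McIntosh [9] and Kato [7]. For distinct Hermitian matrices $T,T'$ of order $h$ one has

$$\big\||T|-|T'|\big\|\le c_0\|T-T'\|\,\min\Big\{1+\log h,\ \log\Big(2+\log\frac{\|T\|+\|T'\|}{\|T-T'\|}\Big)\Big\}, \tag{1.2}$$

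with an absolute constant $c_0$ (Aleksandrov and Peller [2]). Both terms are sharp for general matrices [2, 5].

However, the matrices produced by Lanczos-type methods are banded: with $w$ starting vectors, $T_h$ has half-bandwidth $w$ [12]. The system matrix is often banded too. *Does a fixed bandwidth remove the logarithms in (1.2)?* There are reasons to expect so. The classical counterexamples pair a diagonal matrix with a dense perturbation, and placing them inside the band gives only $\log w$. At a nonsingular diagonal matrix, a perturbation of half-bandwidth $w$ is amplified by at most $2w+1$, to first order. Moreover, Calderón's commutator theorem [4] gives a Lipschitz bound for the operator $-i\,d/dx$ perturbed by a bounded potential. We know of no published treatment of this question.

We prove that the answer is negative for every $w\ge2$. Both terms of (1.2) remain sharp for real symmetric matrices with $w=3$, and for Hermitian matrices with $w=2$. For real symmetric matrices with $w=2$ we obtain the lower bound $c\sqrt{\log h}$.

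The basic idea is to simulate a binary tree by a narrow band. The vertices of the tree take turns in using one chain of unknowns, at widely separated magnitudes, so that the equations left by earlier vertices become harmless. This construction is our contribution, and we combine it with known tools:

- the link between the absolute value and triangular truncation [5, 8];
- the limit of the singular vectors of a graded matrix [13];
- a dyadic shift, of the type introduced by Petermichl [11].

Rapidly separated scales on a dyadic tree also appear in a counterexample for matrix weights [10].

Section 2 contains the construction, the main theorem and its consequences for (1.1). Section 3 gives conclusions and the question left open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|B|=(B^*B)^{1/2}$. A matrix has half-bandwidth $w$ if its $(j,k)$ entry vanishes for $|j-k|>w$. We write $\operatorname{up}(K)$ for the strictly upper triangular part of $K$, and $\mathbf 1$ for the vector of ones. All constants, including those in $O(\cdot)$, are absolute.

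## 2 Our class of band matrices

We first reduce the problem to a question about an ordered list of linear equations. Then we construct the list.

**Lemma 2.1** *Let $T,E$ be Hermitian of order $h$, with $T$ nonsingular and $\|E\|\le1$. Let $X$ solve*

$$|T|X+X|T|=TE+ET. \tag{2.1}$$

*If $0<\tau\le 1/(h\|T^{-1}\|)$, then $\big\||T+\tau E|-|T|-\tau X\big\|\le\tau$.*

**Proof:** Put $D=|T+\tau E|-|T|$. For Hermitian matrices $\||T'|-|T|\|_F\le\|T'-T\|_F$ (see [3]), so $\|D\|\le\tau\sqrt h$. Expanding $(|T|+D)^2=(T+\tau E)^2$ gives

$$|T|(D-\tau X)+(D-\tau X)|T|=\tau^2E^2-D^2 .$$

The solution of $|T|Z+Z|T|=G$ is $\int_0^\infty e^{-s|T|}Ge^{-s|T|}ds$, whose norm is at most $\|T^{-1}\|\|G\|/2$. Hence $\|D-\tau X\|\le\tau^2(1+h)\|T^{-1}\|/2\le\tau$. □

**Assumption 2.1** *The matrix $C\in\mathbb R^{m\times m}$, $m\ge2$, is nonsingular, with rows $c_1^\top,\dots,c_m^\top$. The matrix $Q=(q_1\cdots q_m)$ is obtained from $c_1,\dots,c_m$ by Gram–Schmidt orthonormalization. We set $\kappa=\|C\|\|C^{-1}\|$, $\lambda=1/(m^4\kappa)$ and*

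$$B=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^m)\,C,\qquad T=\begin{pmatrix}0&B^\top\\ B&0\end{pmatrix},\qquad E=\begin{pmatrix}V&F^\top\\ F&0\end{pmatrix}, \tag{2.2}$$

*where $V$ is Hermitian, $F$ is real and $\|E\|\le1$.*

**Lemma 2.2** *Suppose that Assumption 2.1 holds, and partition the solution $X$ of (2.1) as in (2.2). Then $\|T\|\|T^{-1}\|\le\kappa\lambda^{-m}$, and:*

*a) $\|X_{21}\|=\|Y\|+O(1/m)$, where $Y$ is upper triangular, with $Y_{jk}=q_j^\top Vq_k$ for $j<k$ and $Y_{jj}=\frac12q_j^\top Vq_j$;*

*b) $\|X_{11}\|=\|Y'\|+O(1/m)$, where $Y'$ is symmetric, with $Y'_{jk}=\theta_je_j^\top Fq_k$ for $j\le k$. The signs $\theta_j=\pm1$ do not depend on $E$.*

**Proof:** Let $B=U\Sigma W^\top$ be a singular value decomposition, with singular vectors $u_j,w_j$ and $\sigma_1\ge\dots\ge\sigma_m$. We have $\lambda^j/\|C^{-1}\|\le\sigma_j\le\lambda^j\|C\|$. This bounds the condition number of $T$, and gives $\sigma_k/\sigma_j\le m^{-4}$ for $j<k$.

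The vector $q_i$ is a combination of $c_1,\dots,c_i$ whose coefficient vector has norm at most $\|C^{-1}\|$. Also $c_l^\top w_j=\lambda^{-l}\sigma_je_l^\top u_j$. Therefore

$$|q_i^\top w_j|\le\|C^{-1}\|\lambda^{-i}\sigma_j\le m^{-4}\quad(i<j),\qquad |e_i^\top u_j|\le\lambda^i\|C\|/\sigma_j\le m^{-4}\quad(i>j).$$

If an orthogonal matrix is partitioned with square diagonal blocks, its two off-diagonal blocks have equal Frobenius norms. Hence all off-diagonal entries of $Q^\top W$ and of $U$ have modulus at most $m^{-3}$. After choosing the signs of the pairs $(u_j,w_j)$, we obtain

$$\|W-Q\|=O(m^{-2}),\qquad \|U-\operatorname{diag}(\theta_j)\|=O(m^{-2}).$$

Since $|T|=W\Sigma W^\top\oplus U\Sigma U^\top$, relation (2.1) yields

$$u_j^\top X_{21}w_k=\frac{\sigma_j\,w_j^\top Vw_k}{\sigma_j+\sigma_k},\qquad w_j^\top X_{11}w_k=\frac{\sigma_j\,u_j^\top Fw_k+\sigma_k\,u_k^\top Fw_j}{\sigma_j+\sigma_k}.$$

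These numbers differ from $Y_{jk}$ and $Y'_{jk}$ by $O(m^{-2})$, which proves a) and b). □

We now construct $C$. Let $N=2^L$ with $L\ge2$, and let $\varepsilon=N^{-5}$. The *dyadic intervals* are obtained from the root $\{1,\dots,N\}$ by repeated halving. A dyadic interval $J$ with $n_J\ge2$ elements is called a *node*, and its left and right halves are $J_-$ and $J_+$. We list the nodes $J^1,\dots,J^{N-1}$ in depth-first order: a node, then the nodes contained in its left half, then those contained in its right half.

Let $H$ be the orthogonal Haar matrix, whose rows are $\psi_0=\mathbf 1/\sqrt N$ and $\psi_J=(\mathbf 1_{J_-}-\mathbf 1_{J_+})/\sqrt{n_J}$. If $y=H\varphi$ and $\bar\varphi_J$ is the mean of $\varphi$ on $J$, then

$$\bar\varphi_{\rm root}=y_0/\sqrt N,\qquad \bar\varphi_{J_\mp}=\bar\varphi_J\pm y_J/\sqrt{n_J}. \tag{2.3}$$

Put $\eta_J=\varepsilon^{2\min J}$ for every dyadic interval, and for every node put

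$$\gamma_J=\eta_J/\sqrt{n_J},\qquad \beta_J=1/\eta_{J_+}-2/\eta_J .$$

The unknowns are $y_0$, two numbers $y_J,z_J$ for each node, and a chain $s_1,\dots,s_{N-1}$, which we call the *wire*. We use $s_0$ as an abbreviation for $\varepsilon^2y_0/\sqrt N$. The node $J=J^p$ has input $u=s_{p-1}$ and output $v=s_p$. It contributes three equations, each labelled by an integer called its *stage*:

$$v=u+\gamma_Jy_J\qquad\text{(stage }1), \tag{2.4}$$

$$\varepsilon z_J=v/\eta_{J_+}-2u/\eta_J\qquad\text{(stage }\min J_+), \tag{2.5}$$

$$y_J=0\qquad\text{(stage }\max J+1). \tag{2.6}$$

A last equation, $y_0=0$, has stage $N+1$.

We shall use $r=1$ or $r=2$ independent copies of this system, each with its own wire. To obtain a band, we place unknowns and equations at the positions $-2,0,1,2,3,\dots$ of a line, duplicating wire values where needed. An even position holds one item for each wire, in a fixed order, and an odd position holds a single item.

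Position $-2$ holds the equations $y_0=0$, and position $0$ holds the unknowns $y_0$. The positions $x=4,8,\dots$ hold wire unknowns $s(x)$, and $s(0)$ means $s_0$. The positive positions are divided into *cells* $k+1,\dots,k+8$, with $k$ a multiple of $8$. Each node of each copy receives one cell, and the nodes of one copy appear in depth-first order. A cell may be filled in either of two ways, where $s$ is the wire of its own copy.

| Position | Forward cell | Backward cell |
|---|---|---|
| $k+1$ | unknown $y_J$ | $\varepsilon z_J=\beta_Js(k)$ |
| $k+2$ | $s(k+4)=s(k)+\gamma_Jy_J$ | $s(k+4)=s(k)$ |
| $k+3$ | $\varepsilon z_J=\beta_Js(k+4)+2\gamma_Jy_J/\eta_J$ | unknown $z_J$ |
| $k+4$ | unknown $s(k+4)$ | unknown $s(k+4)$ |
| $k+5$ | unknown $z_J$ | $\varepsilon z_J=\beta_Js(k+4)+\gamma_Jy_J/\eta_{J_+}$ |
| $k+6$ | $s(k+8)=s(k+4)$ | $s(k+8)=s(k+4)+\gamma_Jy_J$ |
| $k+7$ | $\varepsilon z_J=\beta_Js(k+8)$ | unknown $y_J$ |
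| $k+8$ | unknown $s(k+8)$ | unknown $s(k+8)$ |

If $r=2$, the other wire crosses the cell by means of the equations $s(k+4)=s(k)$ and $s(k+8)=s(k+4)$, placed at $k+2$ and $k+6$.

In a cell, the equations at even positions have stage $1$. Given these, the equation containing both $z_J$ and $y_J$ is (2.5), and it has stage $\min J_+$. Given this one too, the remaining equation is equivalent to (2.6), and it has stage $\max J+1$.

There are $m$ equations and $m$ unknowns, with $m=4N-3$ if $r=1$ and $m=12N-10$ if $r=2$. Let $C$ be the coefficient matrix, with its rows sorted by increasing stage. Within a stage, equations of type (2.5) come first. Let $\Pi_t$ be the orthogonal projector onto the solutions of all equations of stage at most $t$, so that $\Pi_0=I_m$.

**Remark 2.1** The matrix $T$ in (2.2) has one index for each unknown and one for each equation. Every equation involves only unknowns at most two positions away, and only one wire. Hence, with its indices sorted by position, $T$ has half-bandwidth $r+1$. An entry linking two consecutive odd positions also lies in this band.

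**Lemma 2.3** *For $r\in\{1,2\}$ and any choice of forward and backward cells:*

*a) the matrix $C$ is nonsingular and $\log\kappa=O(N\log N)$;*

*b) for $1\le t\le N+1$ we have $\|\Pi_t-\bar\Pi_t\|=O(N^{-3})$. Here $\bar\Pi_t$ is the orthogonal projector onto the subspace on which, in each copy, all wire unknowns vanish and*

$$z_J=0\ \text{ if }\max J<t,\qquad (H^\top y)_i=0\ \text{ for }i<t. \tag{2.7}$$

**Proof:** The entries of $C$ are bounded by $\varepsilon^{-O(N)}$. Suppose that every equation holds up to an error of modulus at most $1$, so that $|y_0|\le1$. Subtract the two equations of a cell which contain $z_J$, and use the equation which duplicates its wire value. This gives $|y_J|\le\sqrt N(2+|\beta_J|)$. The wire values are then bounded by summation, and $z_J$ is bounded by either of its equations. All these bounds are $\varepsilon^{-O(N)}$, which proves a).

We turn to b). It suffices to treat one copy, and the case $t=N+1$ follows from a). Let $t\le N$. We call *free* the following unknowns: $y_0$, the $y_J$ with $t<\min J_+$, and the $z_J$ with $t\le\max J$. Give them arbitrary values of modulus at most $1$.

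We solve the equations of stage at most $t$ node by node, and find that the other unknowns are uniquely determined. Write the input of a node $J\ni t$ as $\eta_J\mu_J$, so that $\mu_{\rm root}=y_0/\sqrt N$.

If $t\in J_-$, only (2.4) is imposed at $J$. Since $\eta_{J_-}=\eta_J$, the output is $\eta_{J_-}\mu_{J_-}$, with

$$\mu_{J_-}=\mu_J+y_J/\sqrt{n_J}. \tag{2.8}$$

If $t\in J_+$, both (2.4) and (2.5) are imposed. The output is $\eta_{J_+}\mu_{J_+}$, and

$$\mu_{J_+}=2\mu_J+\varepsilon z_J,\qquad y_J=\sqrt{n_J}\Big(\frac{\eta_{J_+}}{\eta_J}\mu_{J_+}-\mu_J\Big). \tag{2.9}$$

In this case the next nodes in the list are the nodes $K\subseteq J_-$, at which all three equations are imposed. Each of them has $y_K=0$ and passes the wire value on unchanged. Since $\min K<\min K_+<\min J_+$, relation (2.5) gives

$$z_K=\frac{\mu_{J_+}}{\varepsilon}\Big(\frac{\eta_{J_+}}{\eta_{K_+}}-2\frac{\eta_{J_+}}{\eta_K}\Big),\qquad |z_K|\le3\varepsilon|\mu_{J_+}|. \tag{2.10}$$

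Every node with $\max K<t$ is met in this way. After the last node containing $t$ come the nodes with $\min K>t$. Their $y_K$ and $z_K$ are free, and (2.4) determines their outputs.

Thus all unknowns are linear in the free ones, with coefficients which are polynomials in $\varepsilon$. We compare them with their values at $\varepsilon=0$. Each of the $L$ steps (2.8)–(2.9) at most doubles $|\mu|+1$, so $|\mu_J|\le2N$. Similarly, $\mu_J$ differs from its value at $\varepsilon=0$ by at most $N\varepsilon$. All wire values are $O(N\varepsilon^2)$. By (2.9)–(2.10), each of the $O(N)$ unknowns therefore differs from its value at $\varepsilon=0$ by $O(N^{3/2}\varepsilon)$.

The solution space and its limit are consequently the graphs of two linear maps of the free unknowns, which differ in norm by $O(N^2\varepsilon)=O(N^{-3})$. Every unit vector of either graph lies within this distance of the other graph. So the projectors also differ by $O(N^{-3})$.

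It remains to identify the limit. At $\varepsilon=0$ the wire vanishes, $y_K=z_K=0$ for $\max K<t$, and $y_J=-\sqrt{n_J}\,\mu_J$ whenever $t\in J_+$. In the last case $\mu_{J_+}=2\mu_J=\mu_J-y_J/\sqrt{n_J}$. Comparing this and (2.8) with (2.3), we get $\mu_J=\bar\varphi_J$ for $\varphi=H^\top y$. The conditions on $y$ thus say exactly that $\varphi$ is constant with mean zero on $J_-$, for each node with $t\in J_+$. These intervals $J_-$ partition $\{1,\dots,t-1\}$, which gives (2.7). □

**Theorem 2.4** *There are constants $c>0$ and $h_0$ such that, for every $h\ge h_0$, the following matrices of order $h$ exist. Each of them has norm $1$, and each inequality holds for all $0<\tau\le e^{-h^3}$.*

*a) A real symmetric pentadiagonal $T$ and a real diagonal $E$, with*
$$\big\||T+\tau E|-|T|\big\|\ge c\,\tau\sqrt{\log h}.$$

*b) Real symmetric $T$ and $E$ of half-bandwidth $3$, with*
$$\big\||T+\tau E|-|T|\big\|\ge c\,\tau\log h.$$

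*c) A real symmetric pentadiagonal $T$ and a complex Hermitian pentadiagonal $E$, satisfying the inequality in b).*

*d) Real tridiagonal $B$ and $F$, not required to be symmetric, with*
$$\big\||B+\tau F|-|B|\big\|\ge c\,\tau\sqrt{\log h}.$$

**Proof:** Let $N=2^L$ be the largest power of two with $24N\le h$. Then $2m\le h$ and $L=\log_2h+O(1)$. Form $B$ and $T$ from $C$ by (2.2), and divide them by their common norm. This scaling does not change the solution $X$ of (2.1).

By Lemmas 2.2 and 2.3, $\log\|T^{-1}\|=O(N^2\log N)$. Hence, for large $h$, Lemma 2.1 applies to every $\tau\le e^{-h^3}$, and

$$\big\||T+\tau E|-|T|\big\|\ge\tau(\|X\|-1).$$

We reach order exactly $h$ by appending an identity block to the matrix and a zero block to its perturbation. So it suffices to bound $X$ from below.

In items a), b) and c) we take $F=0$, and $V$ acts only on the unknowns $y$. The projector $\Pi_t-\Pi_{t+1}$ is the sum of the $q_jq_j^\top$ over the equations of stage $t+1$. Therefore, deleting from $Y$ its diagonal blocks, one for each stage, leaves $Q^\top ZQ$, where

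$$Z=\sum_{t=0}^{N}(\Pi_t-\Pi_{t+1})\,V\,\Pi_{t+1}.$$

In particular $\|Z\|\le2\|Y\|$. Replacing $\Pi_t$ by $\bar\Pi_t$ for $t\ge1$ changes $Z$ by $O(N^{-2})$.

By (2.7), $\bar\Pi_t$ preserves the $y$-space of each copy, and acts there as $H\big(\sum_{i\ge t}e_ie_i^\top\big)H^\top$. Let $V_0$ be the $N\times N$ block of $V$ between the unknowns $y$ of one copy and those of the same or the other copy. After the replacement, the corresponding block of $Z$ is $H\operatorname{up}(H^\top V_0H)H^\top$. Lemma 2.2 a) now gives

$$\|X\|\ge\tfrac12\big\|\operatorname{up}(H^\top V_0H)\big\|-O(1/N). \tag{2.11}$$

Below, $e_J$ is the coordinate vector of $y_J$, so that $H^\top e_J=\psi_J$.

For item a), take $r=1$, forward cells, and $V_0=\sum_J\xi_Je_Je_J^\top$ with signs $\xi_J=\pm1$. At the $j$-th point of $J$, the vector $\operatorname{up}(\psi_J\psi_J^\top)\mathbf 1$ has an entry of modulus $\min\{j,n_J-j\}/n_J$. These moduli have mean $1/4$, so the squared norm of the vector is at least $n_J/16$. For independent uniform signs,

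$$\mathbb E\,\big\|\operatorname{up}(H^\top V_0H)\mathbf 1\big\|^2\ge\sum_J\frac{n_J}{16}=\frac{LN}{16}.$$

Some choice of signs thus gives $\|X\|\ge\sqrt L/8-O(1/N)$.

For item b), take $r=2$. For $p=1,\dots,N-1$, place first a forward cell for $J^p$ in the second copy, and then a backward cell for $J^p$ in the first copy. If $J=J^p$ and $n_J\ge4$, then $J^{p+1}=J_-$. Hence $y_J$ of the first copy and $y_{J_-}$ of the second occupy consecutive odd positions.

Let $V$ exchange the two unknowns of each such pair, and vanish elsewhere. Then $\|E\|=1$, and by Remark 2.1 both $T$ and $E$ have half-bandwidth $3$. The block between the two copies is $V_0=\sum_{n_J\ge4}e_Je_{J_-}^\top$. With $n_J=4\ell$ we compute

$$\mathbf 1^\top\operatorname{up}(\psi_J\psi_{J_-}^\top)\mathbf 1=\frac{1}{\sqrt{4\ell}\sqrt{2\ell}}\Big(\sum_{j=0}^{\ell-1}j-\sum_{j=\ell}^{2\ell-1}j\Big)=-\frac{n_J}{8\sqrt2}. \tag{2.12}$$

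There are $L-1$ levels with $n_J\ge4$, and on each the sizes $n_J$ add up to $N$. So $\|\operatorname{up}(H^\top V_0H)\|\ge(L-1)/(8\sqrt2)$, and (2.11) gives the result.

For item c), take $r=1$. Call $J$ *even* if $\log_2n_J$ is even. Use backward cells for the even nodes and forward cells for the others. For even $J$, the unknowns $y_J$ and $y_{J_-}$ occupy consecutive odd positions, and these pairs are disjoint. Hence

$$V_0=\sqrt{-1}\sum_{J\ \rm even}\big(e_Je_{J_-}^\top-e_{J_-}e_J^\top\big)$$

gives a Hermitian pentadiagonal $E$ of norm $1$. The matrix $\psi_J\psi_{J_-}^\top$ has zero trace, and its entries add up to zero. Transposing it therefore reverses the sign in (2.12). It follows that $\|\operatorname{up}(H^\top V_0H)\|\ge2\lfloor L/2\rfloor/(8\sqrt2)$, and (2.11) applies again.

For item d), take $r=1$ and forward cells. If equations and unknowns are numbered separately by position, the table shows that $C$, and hence $B$, is tridiagonal. Permuting the rows of a matrix does not change its absolute value, so we may keep computing in the order of the stages.

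Let $j(J)$ be the row of equation (2.5) for the node $J$. Put $V=0$ and $F=\sum_J\xi_Je_{j(J)}e_J^\top$, with signs $\xi_J$. Then $\|F\|=1$, and $F$ is subdiagonal in the numbering by position. The $(1,1)$ block of $|T+\tau E|$ is $|B+\tau F|$. By Lemmas 2.1 and 2.2 b), it suffices to bound $\|Y'\|$ from below.

Write $Y'=\sum_J\xi_JY'_J$, and let $f$ be the coordinate vector of $y_0$. The row $j(J)$ is the first one of stage $t=\min J_+$, because distinct nodes have distinct values of $\min J_+$. Hence the entry $j(J)$ of $Y'_JQ^\top f$ has modulus

$$\big|e_J^\top\Pi_{t-1}f\big|=\frac{n_J/2-1}{\sqrt{n_JN}}+O(N^{-3}),$$

by Lemma 2.3 b). For $n_J\ge4$, the square of the main term is at least $n_J/(16N)$. Averaging over the signs gives $\mathbb E\|Y'Q^\top f\|^2\ge(L-1)/16-O(N^{-2})$, which completes the proof. □

**Remark 2.2** The full growth $\log h$ is also attained by a real diagonal perturbation, at half-bandwidth $6$. In item b), rotate each exchanged pair of unknowns by $\pi/4$, which makes $E$ diagonal. The two indices of a pair are three apart, and $T$ has no nonzero entry between two unknowns. So the half-bandwidth of $T$ grows by at most three.

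**Remark 2.3** Take the pairs $T^{(h)},E^{(h)}$ of item a), and form

$$\mathcal T=\bigoplus_{h\ge h_0}(\log h)^{-1/4}e^{h^3}T^{(h)},\qquad \mathcal E=\bigoplus_{h\ge h_0}(\log h)^{-1/4}E^{(h)}.$$

Then $\mathcal T$ is an unbounded self-adjoint pentadiagonal operator on $\ell^2$, and $\mathcal E$ is diagonal and compact. Yet $|\mathcal T+\mathcal E|-|\mathcal T|$ is unbounded.

The next result compares Theorem 2.4 with the dense bounds (1.2), and returns to the matrix $M_h$.

**Corollary 2.5** *Consider either the real symmetric matrices of half-bandwidth $w\ge3$, or the complex Hermitian matrices of half-bandwidth $w\ge2$. Up to factors independent of $w$:*

*a) the best Lipschitz constant of $T\mapsto|T|$ on those of order $h$ is $\log h$, as $h\to\infty$;*

*b) the supremum of $\big\||T|-|T'|\big\|$, over pairs of any order with $\|T\|\le1$ and $\|T-T'\|\le\tau$, is $\tau\log\log(1/\tau)$, as $\tau\to0$.*

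*Moreover:*

*c) for all $n\ge h\ge h_0$ there are distinct nonsingular real symmetric matrices $A,A'$, of order $n$ and half-bandwidth $3$, and a vector $b$, such that $h$ Lanczos steps from $b$ give matrices (1.1) with*

$$\|M_h-M_h'\|\ge\tfrac c2\,\log h\;\|A-A'\|.$$

*The same holds with $\sqrt{\log h}$ in place of $\log h$, with $A$ pentadiagonal and $A-A'$ diagonal.*

**Proof:** The upper bounds in a) and b) are (1.2). The lower bounds follow from items b) and c) of Theorem 2.4, where for the modulus of continuity we take $h=\lfloor(\log(1/\tau))^{1/3}\rfloor$.

For c), take $T$ and $E$ from item b) or a) of Theorem 2.4, and put $T'=T+e^{-h^3}E$. Add to both matrices the same small generic real symmetric matrix within the band. Then both have simple nonzero eigenvalues, and by continuity the inequality persists with $c/2$.

Let $A=T\oplus I_{n-h}$ and $A'=T'\oplus I_{n-h}$. For almost every $b\in\operatorname{span}\{e_1,\dots,e_h\}$, both Lanczos processes generate this subspace in $h$ steps. Hence $M_h=|T|\oplus I_{n-h}$ and $M_h'=|T'|\oplus I_{n-h}$. □

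**Remark 2.4** The generic matrices $T,T'$ in the last proof have no zero on their outermost diagonals. The band Lanczos process [12], started from $e_1,\dots,e_w$, therefore returns $T$ and $T'$ themselves as projected matrices, up to the signs of the basis vectors.

**Remark 2.5** The extreme scaling in our examples cannot be avoided. By (1.2), amplification by a large factor $K$ requires a relative perturbation which is doubly exponentially small in $K$. Our results thus limit the perturbation bounds that can be proved for (1.1). They do not predict large errors in double precision, or poor iteration counts.

## 3 Conclusions

We have shown that a fixed half-bandwidth $w\ge2$ does not make the absolute value Lipschitz continuous uniformly in the order. With seven diagonals in the real symmetric case, or five in the Hermitian case, the worst-case sensitivity is that of dense matrices up to a constant factor. The reason is Lemma 2.3: local equations, imposed one after another at separated scales, can reproduce a Haar transform of any depth.

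For real symmetric pentadiagonal matrices we have not determined the exact order, which lies between $\sqrt{\log h}$ and $\log h$. Our real example with the full logarithm needs two wires, while our pentadiagonal arrangement has room for only one. The construction always needs $w\ge2$, and we make no claim about pairs of symmetric tridiagonal matrices.
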